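# How Much Luck Do Role Models Need? A Sharp Threshold for Long-Term Fairness in Multi-Agent Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When ranked institutions favor an under-represented group, the long-term effect depends on who inspires the next cohort. Puranik, Guldogan, Madhow and Pedarsani showed that their Multi-agent Fair-Greedy policy reaches its fairness target if all admitted applicants do. It can eliminate the group if only each institution's top scorers do. We connect these models by ranking admitted applicants on score plus independent noise, and ask how much noise long-term fairness requires. For large pools with strictly log-concave scores and noise, we find the exact answer. The policy converges from every initial state, for every number of institutions and division of capacity, if and only if the noise reaches a closed-form threshold. For slight bias, this threshold is the ratio of the hazard rate of the noise at the role-model cutoff to that of the scores at the admission cutoff. We also find the threshold for local stability with many institutions. Stronger bias lowers the local threshold and raises the global one, so it can stabilize the target while eliminating a small group.

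## 1 Introduction

A common argument for preferences in admissions and hiring is that successful members of a group encourage others to apply. Puranik et al. (2024) formalized this argument for ranked institutions sharing one applicant pool. Under their *Multi-agent Fair-Greedy* (MFG) policy, each institution trades the mean score of its class against the distance from a target composition.

They reached two opposite conclusions. Under *pure positive reinforcement*, the pool moves toward the composition of all admitted applicants and converges to the target. Under *role model reinforcement*, it moves toward the composition of the top-scoring fraction of each class, and the favored group can disappear.

These models are the ends of one scale. Suppose that performance after admission is $X+\sigma Z$, where $X$ is the admission score and $Z$ is independent luck, and that the best performers in each class become role models. Then $\sigma=0$ gives role model reinforcement. As $\sigma\to\infty$, the role models become a random sample of the class, which gives pure positive reinforcement. We ask: *how much luck is needed for the policy to reach its target?*

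A score bonus has two effects. It brings more members of the favored group into the system, and it moves others into stronger classes, where they rank lower. We show that the worst-case balance of these effects is a product of two tail probabilities.

**Contributions.**

- We give a necessary and sufficient condition, in closed form, for MFG to converge globally on every ranking of institutions (Theorem 1). It covers every fairness weight. The underlying sharp inequality also applies to fixed point bonuses (Lemma 2).
- For slight bias, we show that a ratio of hazard rates separates global convergence from elimination of whichever group starts below its target (Theorem 2). We also compute the local stability threshold for many institutions (Theorem 3).
- Without noise, we show that the target repels for *every* role-model fraction below one. Centralized coordination does not repair this when capacities are equal or increase down the ranking (Proposition 1).

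## 2 Related Work

Fairness interventions can harm a group through their delayed effects on qualifications (Liu et al., 2018) or participation (Zhang et al., 2019). Pokharel et al. (2025) show how chance creates disparities under repeated meritocratic selection into one program. Kannan et al. (2019) study admissions followed by noisy grades and hiring, and Bentley et al. (2026) study competing universities that observe noisy scores. Blum et al. (2026) ask which role models a planner should reveal in a network. These works do not consider feedback through class rank in a hierarchy of institutions.

In economics, Chung (2000) and Müller-Itten and Öry (2022) analyze role models and mentoring as grounds for affirmative action. The loss of standing caused by stronger classmates is the frog-pond effect of Davis (1966). Sander (2004) argues that preferences cascade down a hierarchy of schools and lower their recipients' class rank. Arcidiacono and Lovenheim (2016) survey the disputed evidence. The tension between access and rank is therefore familiar, and our contribution is its exact resolution in a dynamic model.

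*Closest prior work:* The Fair-Greedy policy is due to Puranik et al. (2022). The multi-agent model, its centralized version and both reinforcement rules are due to Puranik et al. (2024). Their negative result concerns a sufficiently small role-model fraction and initial share. They note that scores predict success imperfectly and ask for a model of institutional support, but do not analyze either. We use their derivative formula for the score reward. The resulting description of optimal admissions by a bonus equal to marginal diversity utility also underlies the adaptive priority mechanisms of Çelebi and Flynn (2025). To our knowledge, the thresholds below are new.

## 3 Modeling Selection with Noisy Role Models

The pool has mass one. A share $s\in(0,1)$ belongs to group 0 and the rest to group 1. Fix a total capacity $C\in(0,1)$, a target $\alpha\in(0,1)$, a role-model fraction $r\in(0,1)$ and a fairness weight $\lambda>0$.

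A *ranking* is a list of positive capacities $c_1,\dots,c_K$ with sum $C$, ordered from the most to the least desirable institution. Its *mesh* is $\max_k c_k$. A statement holds for *sufficiently fine* rankings if it holds whenever the mesh is small enough. Put $C_k=c_1+\dots+c_k$.

**Assumption 1.** *The pool is a continuum, so group shares and score distributions equal their expectations.*

**Assumption 2.** *In both groups, scores $X$ have density $f$ and the independent noise $Z$ has density $g$. Both densities are positive and strictly log-concave on $\mathbb R$.*

Puranik et al. (2024) also analyze large pools with identical score distributions. Log-concavity is our addition, and it covers their Gaussian examples. Write $\bar F,\bar G$ for the survival functions and $h_F=f/\bar F$, $h_G=g/\bar G$ for the hazard rates. Set
$$x_*=\bar F^{-1}(C),\qquad z_*=\bar G^{-1}(r),\qquad \operatorname{odds}(y)=\frac{y}{1-y}.$$

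**Multi-agent Fair-Greedy policy.** Institutions choose in order. Institution $k$ gives a share $a_k$ of its seats to group 0 and takes the best remaining applicants of each group. It therefore admits group 0 scores in $[u_k,u_{k-1})$ and group 1 scores in $[v_k,v_{k-1})$, where $u_0=v_0=\infty$ and
$$s\bar F(u_k)=\sum_{j\le k}c_ja_j,\qquad (1-s)\bar F(v_k)=\sum_{j\le k}c_j(1-a_j).$$
Under MFG it chooses the feasible $a_k$ that maximizes $R_k-\lambda(a_k-\alpha)^2$, where $R_k$ is the mean score of its class.

We call $b_k=v_k-u_k$ its *bonus*. The excess mass of group 0 in the first $k$ institutions is
$$D_k=\sum_{j\le k}c_j(a_j-s)=s(1-s)\int_{u_k}^{v_k}f. \tag{1}$$
Thus $D_k$ has the sign of $b_k$. We set $D_0=b_0=0$.

**Applicant pool evolution.** The role models of an institution are the fraction $r$ of its class with the largest $X+\sigma Z$. We take $\sigma>0$ except in Section 4.1. An applicant with score $x$ at institution $k$ becomes a role model with probability
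$$p_k(x)=\bar G\big((\tau_k-x)/\sigma\big),$$
where $\tau_k$ makes the class average equal to $r$. Let $r_k$ be the share of group 0 among these role models. The state $s=\theta_t$ evolves by
$$\theta_{t+1}=\theta_t+\eta_t\big(\rho(\theta_t)-\theta_t\big),\qquad \rho(s)=\frac1C\sum_kc_kr_k,$$
where $\eta_t\in(0,1)$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

The state stays in $(0,1)$, so we omit the clipping used by Puranik et al. (2024). With a floor $\epsilon<\theta_0$, convergence to $0$ below becomes convergence to $\epsilon$. Exchanging the groups replaces $(s,\alpha)$ by $(1-s,1-\alpha)$, so it suffices to study $s\le\alpha$.

We first show that lower-ranked institutions give larger bonuses.

**Lemma 1.** *The MFG actions are unique, lie in $(0,1)$, depend continuously on $s$, and satisfy $b_k=2\lambda(\alpha-a_k)$. If $s=\alpha$, every $a_k$ equals $\alpha$. If $s<\alpha$, then*
$$0<b_1\le b_2\le\dots\le b_K<2\lambda\alpha.$$

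The proof is in Appendix A. This ordering lets us control the whole hierarchy through its last bonus. Define
$$\Gamma(b)=\frac{\bar F(x_*-b)}{C}\cdot\frac{\bar G(z_*+b/\sigma)}{r}.$$
The first factor measures the gain in admissions. The second measures the reduced chance of becoming a role model once admitted.

**Lemma 2.** *Consider any actions $a_k\in(0,1)$, not necessarily those of MFG.*

*(i) If $0<b_1\le\dots\le b_K=b<\infty$, then $\operatorname{odds}(\rho)>\Gamma(b)\operatorname{odds}(s)$.*

*(ii) The constant is sharp. On a fixed ranking, let $s\to0$ with every $b_k\to b>0$. Then $\rho/s$ has a limit, and this limit tends to $\Gamma(b)$ as the mesh tends to zero.*

Solving $\Gamma(b)=1$ for the noise level gives
$$\boxed{\ \sigma^*(b)=\frac{b}{\bar G^{-1}\!\left(\dfrac{rC}{\bar F(x_*-b)}\right)-\bar G^{-1}(r)}\ }$$
This continuous function increases strictly from $\sigma_0=h_G(z_*)/h_F(x_*)$ at $b=0^+$ to infinity.

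**Theorem 1.** *Under Assumptions 1 and 2, MFG has the following properties.*

*(i) If $\sigma\ge\sigma^*(2\lambda\alpha)$, then $\rho(s)>s$ for every ranking and every $s<\alpha$.*

*(ii) If $\sigma<\sigma^*(2\lambda\alpha)$, then every sufficiently fine ranking has an $s_0>0$ such that $\theta_t\to0$ whenever $\theta_0<s_0$.*

*(iii) The pool converges to $\alpha$ for every ranking and every $\theta_0\in(0,1)$ if and only if*
$$\sigma\ge\sigma^*\big(2\lambda\max\{\alpha,1-\alpha\}\big).$$
*In that case every institution's admission share also converges to $\alpha$.*

Appendix B proves Lemma 2, the properties of $\sigma^*$ and Theorem 1.

**Remark.** Under pure positive reinforcement, every $\lambda>0$ succeeds on every ranking. Since $\sigma^*$ is unbounded, no finite amount of luck preserves that conclusion.

**Remark.** Lemma 2 also settles a static question. A uniform bonus of $b$ points increases the number of group 0 role models, for every group size and ranking, if and only if $\sigma\ge\sigma^*(b)$.

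**What if institutions provide support?** Suppose that support closes a fraction $\gamma<1$ of all score differences within a class. Performance is then ranked by $(1-\gamma)X+\sigma Z$, which replaces $\sigma$ by $\sigma/(1-\gamma)$. The least support that guarantees convergence is therefore $\gamma=\max\{0,1-\sigma/\sigma^*\}$, with $\sigma^*$ as in Theorem 1(iii).

## 4 Variations in Bias and Noise

We now examine slight bias, states near the target, and the noiseless model. The first two rely on an exact decomposition of the drift.

**Lemma 3.** *Put $p_{K+1}=0$. Let $w_k$ be the $f$-weighted average of $p_k-p_{k+1}$ between $u_k$ and $v_k$, or its value there if $u_k=v_k$. Then*
$$\rho(s)-s=\frac1{rC}\sum_{k=1}^KD_kw_k. \tag{2}$$

The last term accounts for applicants who gain admission. The other terms account for applicants who move between institutions.

**Slight bias.** For small $\lambda$, the hazard ratio $\sigma_0$ decides the outcome from every initial state.

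**Theorem 2.** *(i) Suppose $\sigma>\sigma_0$, and let $b^*$ solve $\sigma^*(b^*)=\sigma$. If $2\lambda\max\{\alpha,1-\alpha\}\le b^*$, MFG converges to $\alpha$ for every ranking and initial state. Moreover, for every $\lambda>0$ and every ranking, $\rho(s)-s$ has the sign of $\alpha-s$ whenever*
$$\frac1M\le\frac{\operatorname{odds}(s)}{\operatorname{odds}(\alpha)}\le M,\qquad M=\frac{\bar F(x_*-b^*)}{C}.$$

*(ii) Suppose $\sigma<\sigma_0$. Every sufficiently fine ranking has a $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the pool converges to $0$ from every $\theta_0<\alpha$ and to $1$ from every $\theta_0>\alpha$.*

**Remark.** If luck and scores have the same law and $\sigma=1$, then $\sigma>\sigma_0$ means $C<r$. Slight bias is thus safe on all rankings exactly when being admitted is rarer than becoming a role model once admitted. In this case $b^*=x_*-z_*$ and $M=r/C$.

**Stability of the target.** We call the target *attracting* if $\rho(s)-s$ has the sign of $\alpha-s$ near $\alpha$, and *repelling* if it has the opposite sign. Put $\Lambda=2\lambda\alpha(1-\alpha)$ and
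$$\sigma_{\rm loc}(\lambda)=h_G(z_*)\,\frac{\int_0^\infty e^{-y/\Lambda}\bar F(x_*+y)\,dy}{\int_0^\infty e^{-y/\Lambda}f(x_*+y)\,dy}.$$

**Theorem 3.** *For sufficiently fine rankings, the target is attracting if $\sigma>\sigma_{\rm loc}(\lambda)$ and repelling if $\sigma<\sigma_{\rm loc}(\lambda)$. As $\lambda$ increases from $0$ to $\infty$, $\sigma_{\rm loc}$ decreases strictly from $\sigma_0$ to $h_G(z_*)\,\mathbb E[X-x_*\mid X>x_*]$.*

Lemma 3 and Theorems 2 and 3 are proved in Appendix C.

**Remark.** For every $\lambda>0$ we have $\sigma_{\rm loc}(\lambda)<\sigma_0<\sigma^*(2\lambda\alpha)$. Between the outer two values, on fine rankings, a group near its target returns to it while a sufficiently small group disappears. Increasing $\lambda$ widens this interval at both ends.

### 4.1 Noiseless Role Models and the Centralized Policy

At $\sigma=0$ we recover the original role model rule, and two institutions suffice for failure. We also treat the *Centralized MFG* (CMFG) policy of Puranik et al. (2024), which chooses all actions jointly to maximize the sum of the utilities.

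**Proposition 1.** *Let $\sigma=0$ and $K\ge2$. Use MFG on any ranking, or CMFG with $c_1\le\dots\le c_K$. For every $\lambda>0$ and $r\in(0,1)$,*
$$\rho(s)<s\quad\text{if }\ \max\Big\{0,1-\frac{1-\alpha}{r}\Big\}<s<\alpha,$$
$$\rho(s)>s\quad\text{if }\ \alpha<s<\min\Big\{1,\frac\alpha r\Big\}.$$
*In particular, the target is repelling. If $r\le1-\alpha$, then $\theta_t\to0$ from every $\theta_0<\alpha$.*

The proof is in Appendix D.

**Remark.** Puranik et al. (2024) observed that CMFG avoids elimination for $r=0.5$, $\alpha=0.4$ and capacities $(0.1,0.05,0.2)$. In the large-pool limit, exchanging the first two capacities makes it eliminate group 0.

## 5 Numerical Evaluation

We evaluate the formulas at the synthetic parameters of Puranik et al. (2024): unit-variance Gaussian scores, $C=0.35$, $\alpha=0.4$ and $\lambda=0.75$. The noise is standard Gaussian. The entries are rounded values of the closed forms, not simulation results. The last column is the correlation between score and performance, over the whole pool, at $\sigma=\sigma_0$.

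| $r$ | $\sigma_{\rm loc}$ | $\sigma_0$ | $\sigma^*(2\lambda\alpha)$ | $\sigma^*(2\lambda(1-\alpha))$ | Correlation |
|---|---|---|---|---|---|
| 0.10 | 1.42 | 1.66 | 2.18 | 2.49 | 0.52 |
| 0.25 | 1.03 | 1.20 | 1.65 | 1.90 | 0.64 |
| 0.50 | 0.65 | 0.75 | 1.14 | 1.34 | 0.80 |
| 0.80 | 0.28 | 0.33 | 0.67 | 0.83 | 0.95 |

For example, take $r=0.5$ and $\sigma=1$. On fine rankings the target is attracting, but a sufficiently small group is eliminated. Here $b^*\approx0.385$, so lowering $\lambda$ to $0.32$ restores global convergence on every ranking.

## 6 Conclusion

We determined exactly how much luck MFG needs to reach its target on every ranking. A stronger bias needs more luck to protect a small group, although on fine rankings it needs less to hold the pool near the target.

The results concern a large pool, identical group distributions and influence determined by rank within a class. They make no empirical claim about actual admissions. Finite pools, heavy-tailed noise and influence that grows with an institution's prestige remain to be studied.

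# Appendices

## A Structure of the MFG policy

We use standard consequences of Assumption 2 (see Bagnoli and Bergstrom, 2005). The density $f$ is bounded and continuous and has a finite mean. For $b>0$, the ratio $f(y-b)/f(y)$ increases strictly in $y$. Since $1/h_F(x)=\int_0^\infty f(x+y)/f(x)\,dy$, the hazard rate increases strictly. Hence $\log\bar F$ is strictly concave, and $\bar F(y-b)/\bar F(y)$ increases strictly in $y$. The same facts hold for $g$.

**Proof of Lemma 1.** We have
$$c_kR_k=s\int_{u_k}^{u_{k-1}}xf(x)\,dx+(1-s)\int_{v_k}^{v_{k-1}}xf(x)\,dx.$$
Differentiating gives $\partial R_k/\partial a_k=-b_k$. The marginal utility $2\lambda(\alpha-a_k)-b_k$ is therefore continuous and strictly decreasing in $a_k$.

*Interior optimum.* Suppose inductively that the earlier optima are interior. Then $-2\lambda(1-\alpha)<b_{k-1}<2\lambda\alpha$. Both groups have positive remaining mass, with total greater than $c_k$, so the feasible interval is nondegenerate.

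At its left endpoint, either group 1 is exhausted and $b_k=-\infty$, or $a_k=0$ and $b_k<b_{k-1}$. In both cases the marginal utility is positive. By symmetry it is negative at the right endpoint. Its unique zero is thus interior, is continuous in $s$, and satisfies $b_k=2\lambda(\alpha-a_k)$. At $s=\alpha$ the solution is $a_k=\alpha$.

*Positivity.* Let $s<\alpha$ and suppose $b_{k-1}\ge0$. If $b_k\le0$, then (1) gives $D_k\le0\le D_{k-1}$, so $a_k\le s$. But then $b_k=2\lambda(\alpha-a_k)>0$, a contradiction. Thus every $b_k$ is positive, and $a_k>0$ gives $b_k<2\lambda\alpha$.

*Monotonicity.* Let $k\ge2$ and suppose $b:=b_{k-1}\ge b_{k-2}$. Put $\ell(y)=f(y-b)/f(y)$, an increasing function. The interval $[u_{k-1},u_{k-2})$ contains $[v_{k-1}-b,v_{k-2}-b)$, so
$$\frac{\operatorname{odds}(a_{k-1})}{\operatorname{odds}(s)}\ge\frac{\int_{v_{k-1}}^{v_{k-2}}\ell f}{\int_{v_{k-1}}^{v_{k-2}}f}\ge\ell(v_{k-1}).$$
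If $b_k<b$, then $[u_k,u_{k-1})\subset[v_k-b,v_{k-1}-b)$, so
$$\frac{\operatorname{odds}(a_k)}{\operatorname{odds}(s)}\le\frac{\int_{v_k}^{v_{k-1}}\ell f}{\int_{v_k}^{v_{k-1}}f}\le\ell(v_{k-1}).$$
Hence $a_k\le a_{k-1}$. The first-order conditions then give $b_k\ge b$, a contradiction. ∎

### A.1 Technical lemmas

Each $\tau_k$ is the unique root of a continuous, strictly monotone equation. Hence $\rho$ is continuous under MFG.

**Lemma 4.** *Let $\rho$ be continuous.*

*(a) If $\rho(s)-s$ has the sign of $\alpha-s$ on $(0,1)$, then $\theta_t\to\alpha$.*

*(b) If $\rho(s)<s$ on $(0,s_0)$ and $\theta_0<s_0$, then $\theta_t\to0$.*

*Proof.* (a) Fix $\delta>0$ and take $t_0$ with $\eta_t<\delta$ for $t\ge t_0$. Each later step points toward $\alpha$ and has length below $\delta$, so $|\theta_{t+1}-\alpha|\le\max\{|\theta_t-\alpha|,\delta\}$. It therefore suffices to enter $[\alpha-\delta,\alpha+\delta]$ once after $t_0$. Otherwise the sequence moves monotonically within a compact set on which $|\rho(s)-s|$ is bounded away from zero. This contradicts $\sum\eta_t=\infty$.

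(b) The sequence decreases, and a positive limit gives the same contradiction. ∎

We next compare the institutions with their bonus-free versions. Put $x_k=\bar F^{-1}(C_k)$, so that $x_0=\infty$ and $x_K=x_*$. Then
$$D_k=s\big(\bar F(u_k)-C_k\big)=(1-s)\big(C_k-\bar F(v_k)\big), \tag{3}$$
and $x_k$ lies between $u_k$ and $v_k$. A superscript $0$ denotes quantities with all bonuses zero. These do not depend on $s$.

The function $p_k^0$ is strictly increasing and averages to $r$ on $(x_k,x_{k-1})$. It therefore equals $r$ at some point $\xi_k$ of that interval, and
$$p_k^0(x)=\bar G\big(z_*+(\xi_k-x)/\sigma\big). \tag{4}$$
For $k<K$ this gives
$$-w_k^0=\frac1\sigma\int_{\xi_{k+1}}^{\xi_k}g\Big(z_*+\frac{y-x_k}{\sigma}\Big)dy>0. \tag{5}$$

**Lemma 5.** *(a) On a fixed ranking, $\|p_k-p_k^0\|_\infty\to0$ as $\max_j|D_j|\to0$, uniformly in $s$.*

*(b) As the mesh tends to zero, $w_K^0\to r$. For every continuous $\psi$ and every $T>x_*$,*
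$$\sum_{k<K:\ x_k\le T}\psi(x_k)w_k^0\ \longrightarrow\ -\frac{g(z_*)}\sigma\int_{x_*}^T\psi.$$

*Proof.* (a) By (3), the unnormalized score density of class $k$ is within $L^1$ distance $2|D_k|+2|D_{k-1}|$ of $f\mathbf 1_{[x_k,x_{k-1})}$. The strictly monotone equation defining $\tau_k$ thus converges uniformly to the one defining $\tau_k^0$. Hence $\tau_k\to\tau_k^0$, and the claim follows because $\bar G$ is Lipschitz.

(b) Since $f$ is bounded away from zero on compact sets, the gaps adjacent to points $x_k\le T$ tend to zero uniformly. Equation (4) gives $w_K^0\to r$. Equation (5) gives $-w_k^0=(g(z_*)/\sigma+o(1))(\xi_k-\xi_{k+1})$ uniformly in this range. The sum is therefore a Riemann sum. ∎

## B Proof details for the convergence threshold

**Proof of Lemma 2(i).**

*Step 1: scores within a class.* Fix $k$, and let $X^i$ be the score of a random member of group $i$ in class $k$. The density of $X^1$ is proportional to $f(y)$ on $[v_k,v_{k-1})$. The density of $X^0+b_k$ is proportional to $f(y-b_k)$ on $[v_k,u_{k-1}+b_k)$.

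The second interval has the same left endpoint and extends at least as far, because $b_k\ge b_{k-1}$. Also, $f(y-b_k)/f(y)$ is increasing. Thus $X^0+b_k$ dominates $X^1$ in likelihood ratio, and hence stochastically. Since $b_k\le b$, it follows that $X^0$ stochastically dominates $X^1-b$.

*Step 2: success rates within a class.* Let $q_i=\mathbb E\,p_k(X^i)$, and define
$$\Psi(p)=\bar G\big(\bar G^{-1}(p)+b/\sigma\big),\qquad \kappa=\Psi(r)/r\in(0,1).$$
With $z=\bar G^{-1}(p)$, we have $\Psi'(p)=g(z+b/\sigma)/g(z)$, which increases in $p$. So $\Psi$ is convex; this is the classical convexity of the error trade-off curve under a monotone likelihood ratio. Since $\Psi(0^+)=0$, the ratio $\Psi(p)/p$ is nondecreasing.

Step 1 and Jensen's inequality give
$$q_0\ge\mathbb E\,p_k(X^1-b)=\mathbb E\,\Psi\big(p_k(X^1)\big)\ge\Psi(q_1).$$
If $q_1\ge r$, this yields $q_0\ge\kappa q_1$. If $q_1<r$, the identity $a_kq_0+(1-a_k)q_1=r$ yields $q_0>q_1>\kappa q_1$. In both cases,
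$$r_k=\frac{a_kq_0}{a_kq_0+(1-a_k)q_1}\ge\varphi(a_k),\qquad \varphi(a)=\frac{\kappa a}{1-(1-\kappa)a}.$$

*Step 3: summing over classes.* Let $\bar a=\sum_kc_ka_k/C$. The function $\varphi$ is convex, so $\rho\ge\varphi(\bar a)$. Equivalently, $\operatorname{odds}(\rho)\ge\kappa\operatorname{odds}(\bar a)$. By (3) we have $v_K>x_*$, and therefore
$$\frac{\operatorname{odds}(\bar a)}{\operatorname{odds}(s)}=\frac{\bar F(v_K-b)}{\bar F(v_K)}>\frac{\bar F(x_*-b)}C. \tag{6}$$
Multiplying the two bounds proves the claim. ∎

**Proof of Lemma 2(ii).** By (3), $|D_k|\le s\to0$ and $v_k\to x_k$. Hence $u_k\to x_k-b$. Lemma 5(a) and (4) give
$$\frac\rho s=\frac1{rC}\sum_k\int_{u_k}^{u_{k-1}}p_kf\ \longrightarrow\ \frac1{rC}\sum_k\int_{x_k}^{x_{k-1}}\bar G\Big(z_*+\frac{b+\xi_k-y}{\sigma}\Big)f(y-b)\,dy.$$
For each fixed $y>x_*$, the point $\xi_k$ in the interval containing $y$ tends to $y$ as the mesh tends to zero. The integrand is bounded by $f(y-b)$, so dominated convergence gives the limit $\Gamma(b)$. ∎

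**Properties of $\sigma^*$.** The value $\Gamma(b)$ increases strictly with $\sigma$, so $\Gamma(b)-1$ has the sign of $\sigma-\sigma^*(b)$. As a function of $b$, $\log\Gamma$ is strictly concave and vanishes at $0$. Thus $\Gamma(b)=1$ forces $\Gamma>1$ on $(0,b)$, which shows that $\sigma^*$ increases strictly.

The derivative of $\log\Gamma$ at $0$ is $h_F(x_*)-h_G(z_*)/\sigma$, which gives $\sigma^*(0^+)=\sigma_0$. The denominator of $\sigma^*(b)$ is at most $\bar G^{-1}(rC)-z_*$, so $\sigma^*(b)\to\infty$ as $b\to\infty$.

**Proof of Theorem 1.** (i) By Lemma 1, the bonuses are positive and nondecreasing, with $b_K<2\lambda\alpha$. Hence $\Gamma(b_K)>1$, and Lemma 2(i) gives $\rho(s)>s$.

(ii) Feasibility gives $a_k\le s/c_k$, so every $b_k\to2\lambda\alpha$ as $s\to0$. Since $\Gamma(2\lambda\alpha)<1$, Lemma 2(ii) gives $\lim_{s\to0}\rho(s)/s<1$ on every sufficiently fine ranking. Apply Lemma 4(b).

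(iii) If the inequality holds, apply (i) to both groups and use Lemma 4(a). The actions converge by their continuity at $\alpha$. If the inequality fails, (ii) applies to one of the groups. ∎

## C Proof details for slight bias and local stability

**Proof of Lemma 3.** The probabilities that an applicant from each group becomes a role model are
$$P_0=\sum_k\int_{u_k}^{u_{k-1}}p_kf,\qquad P_1=\sum_k\int_{v_k}^{v_{k-1}}p_kf.$$
We have $sP_0+(1-s)P_1=rC$ and $\rho=sP_0/(rC)$. Hence $\rho-s=s(1-s)(P_0-P_1)/(rC)$. Collecting terms at each boundary gives $P_0-P_1=\sum_k\int_{u_k}^{v_k}(p_k-p_{k+1})f$. Now use (1). ∎

**Proof of Theorem 2.** (i) The first claim is Theorem 1(iii). For the second, let $s<\alpha$. Lemma 1 gives $\bar a<\alpha$, so (6) implies
$$\frac{\bar F(x_*-b_K)}C<\frac{\operatorname{odds}(\alpha)}{\operatorname{odds}(s)}\le M.$$
Thus $b_K<b^*$, and Lemma 2(i) gives $\rho(s)>s$. The case $s>\alpha$ is symmetric.

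(ii) Fix a ranking and let $\lambda\to0$. All estimates below are uniform in $s\in(0,\alpha)$. The first-order condition reads
$$b_k=2\lambda\Big(\alpha-s-\frac{D_k-D_{k-1}}{c_k}\Big). \tag{7}$$
By (1), $0\le D_j\le\|f\|_\infty b_K$ for all $j$. Hence $b_k=2\lambda(\alpha-s)+O(\lambda b_K)$. Applying this first with $k=K$ gives $b_k=2\lambda(\alpha-s)(1+O(\lambda))$ for every $k$.

In particular, $u_k,v_k\to x_k$, and Lemma 5(a) gives $w_k\to w_k^0$. Substituting into (1) and (2),
$$\rho(s)-s=2\lambda s(1-s)(\alpha-s)\big(L_0+o(1)\big),\qquad L_0=\frac1{rC}\sum_kf(x_k)w_k^0.$$

By (5), dropping the terms with $x_k>T$ can only increase $L_0$. Apply Lemma 5(b) with $\psi=f$, and then let $T\to\infty$. This gives
$$\limsup_{\text{mesh}\to0}L_0\le h_F(x_*)-h_G(z_*)/\sigma<0.$$
So on each sufficiently fine ranking, all small $\lambda$ give $\rho(s)<s$ throughout $(0,\alpha)$. Apply Lemma 4(b), and use symmetry for $\theta_0>\alpha$. ∎

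**Proof of Theorem 3.**

*Step 1: linearization.* Fix a ranking and let $s\uparrow\alpha$. By Lemma 1, $u_k,v_k\to x_k$. Equations (1) and (7) show inductively that $D_k/(\alpha-s)\to d_k$, where $d_0=0$ and
$$d_k=\frac{d_{k-1}+c_k}{1+c_k/(\Lambda f(x_k))}=\sum_{j\le k}c_j\prod_{i=j}^k\Big(1+\frac{c_i}{\Lambda f(x_i)}\Big)^{-1}\le C_k. \tag{8}$$
By (2) and Lemma 5(a),
$$\frac{\rho(s)-s}{\alpha-s}\longrightarrow L=\frac1{rC}\sum_kd_kw_k^0.$$
Exchanging the groups leaves $\Lambda$ unchanged, so the limit from above is also $L$. It remains to find the sign of $L$ for fine rankings.

*Step 2: the limit of $d_k$.* Define
$$d(x)=\int_0^\infty e^{-y/\Lambda}f(x+y)\,dy\le\bar F(x).$$
Fix $T>x_*$ and let the mesh tend to zero. Uniformly over $x_i\le T$,
$$\log\Big(1+\frac{c_i}{\Lambda f(x_i)}\Big)=(1+o(1))\,\frac{x_{i-1}-x_i}\Lambda.$$
If $x_k\le T$, the terms of (8) with $x_j\le T$ therefore sum to $\int_{x_k}^Te^{-(y-x_k)/\Lambda}f(y)\,dy+o(1)$, uniformly in $k$. The other terms total at most $\bar F(T)$. If $x_k>T$, both $d_k$ and $d(x_k)$ are at most $\bar F(T)$. Since $T$ is arbitrary, $\max_k|d_k-d(x_k)|\to0$.

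*Step 3: the top institutions.* Put $A=\|g\|_\infty/\sigma$. Splitting the integral (5) at $x_k$ gives, for $k<K$,
$$|w_k^0|\le A(x_k-x_{k+1})+\min\{1,A(x_{k-1}-x_k)\}.$$
Since $d_k\le\bar F(x_k)=c_k+\bar F(x_{k-1})$, we obtain $d_k|w_k^0|\le c_k+A\int_{x_{k+1}}^{x_{k-1}}\bar F$. For small mesh it follows that
$$\sum_{k:\ x_k>T}d_k|w_k^0|\le\bar F(T)+2A\int_{T-1}^\infty\bar F.$$
The right side tends to zero as $T\to\infty$.

*Step 4: the sign.* Steps 2 and 3 and Lemma 5(b) show that, as the mesh tends to zero,
$$L\longrightarrow\frac1C\Big(d(x_*)-\frac{h_G(z_*)}\sigma\int_{x_*}^\infty d(x)\,dx\Big)=\frac{d(x_*)}C\Big(1-\frac{\sigma_{\rm loc}}\sigma\Big).$$
The equality uses Fubini's theorem. This proves the stability claim.

Finally, $h_G(z_*)/\sigma_{\rm loc}$ is the mean of the strictly increasing function $h_F(x_*+y)$ under the density proportional to $e^{-y/\Lambda}\bar F(x_*+y)$ on $y>0$. This density increases strictly in likelihood ratio with $\Lambda$, so $\sigma_{\rm loc}$ decreases strictly. Letting $\Lambda\to0$ and $\Lambda\to\infty$ in its definition gives the stated limits. ∎

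## D Negative feedback without noise

**Proof of Proposition 1.** Let $s<\alpha$. We first show that both policies satisfy
$$a_k\le\alpha\quad\text{and}\quad D_k>0\qquad(1\le k\le K). \tag{9}$$
For MFG this follows from Lemma 1.

*The centralized policy.* The total score admitted by the first $k$ institutions is a concave function $T_k(D_k)$ with derivative $-b_k$. It is maximized at $0$ and has infinite slope at the ends of its domain. Summation by parts turns the CMFG objective into
$$\sum_k\omega_kT_k(D_k)-\lambda\sum_k(a_k-\alpha)^2,$$
where $\omega_k=1/c_k-1/c_{k+1}\ge0$ for $k<K$ and $\omega_K=1/c_K$. This objective is strictly concave. Its maximizer is therefore unique, and it is continuous in $s$ by the maximum theorem.

At the maximizer, $b_k$ is finite whenever $\omega_k>0$. Otherwise a move toward $(s,\dots,s)$ would improve the objective at an infinite rate. In particular, $b_K$ is finite and neither group is exhausted.

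Put $E_k=\sum_{j\ge k}\omega_jb_j$, omitting terms with $\omega_j=0$, and put $E_{K+1}=0$. The optimality conditions say that $a_k$ is the projection of $\alpha-c_kE_k/(2\lambda)$ onto $[0,1]$.

Suppose $E_k<0$ on a maximal run of indices $i,\dots,j$. Then $E_j<E_{j+1}$ gives $D_j<0$. Also $D_{i-1}\ge0$, because either $i=1$ or $E_{i-1}>E_i$. But $a_k>\alpha>s$ throughout the run, so $D_j>D_{i-1}$, a contradiction. Hence every $E_k\ge0$ and every $a_k\le\alpha$.

Now suppose $\min_{k\ge1}D_k\le0$, and let $k$ be the last minimizer. Then $a_k\le s<\alpha$, so $E_k>0$. Since $b_k\le0$, we have $E_{k+1}\ge E_k>0$, and thus $k<K$. Because $c_{k+1}\ge c_k$, it follows that $a_{k+1}\le a_k\le s$. Then $D_{k+1}\le D_k$, contradicting the choice of $k$. This proves (9).

*The role models.* The role models of class $k$ maximize total score among its subsets of mass $rc_k$. Take the best members of each group, with group 0 forming a share $y$ of the subset. The derivative of the total score in $y$ is proportional to the group 0 cutoff minus the group 1 cutoff. As in (1), this has the sign of $rc_k(s-y)-D_{k-1}$. Therefore $r_k$ is the projection of $s-D_{k-1}/(rc_k)$ onto the feasible interval
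$$\Big[\max\Big\{0,\,1-\frac{1-a_k}r\Big\},\ \min\Big\{1,\frac{a_k}r\Big\}\Big].$$
In particular, $\rho$ is continuous. By (9),
$$r_k\le\max\Big\{s-\frac{D_{k-1}}{rc_k},\ 0,\ 1-\frac{1-\alpha}r\Big\}.$$

If $s>\max\{0,1-(1-\alpha)/r\}$, this gives $r_1\le s$ and $r_k<s$ for every $k\ge2$. Hence $\rho(s)<s$. Exchanging the groups gives the claim above $\alpha$. When $r\le1-\alpha$, the drift is negative on all of $(0,\alpha)$, and Lemma 4(b) completes the proof. ∎
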